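# How Many States Does BP Need to Be SP?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tu, Mao and Zhao reduce belief propagation (BP) to survey propagation (SP) under a structural condition on the constraint-satisfaction problem (CSP) and with an extra operation on the messages. We determine the cost of dispensing with both. We treat unweighted SP, and models that live on the factor graph of the problem and reproduce the SP summary messages. If local functions may be negative, then for every CSP on $q$ symbols unmodified BP is SP from every initialization, with at most $2^q-1$ states per edge. On a Markov random field (MRF), the number of states needed in the worst case is exactly $4^q-3^q$. The new part of this statement is the lower bound, which shows that a construction of Mézard and Montanari is optimal. For $q$-coloring, $2q+1$ states suffice, and they are necessary when all degrees are at least $q$. Under a mild non-triviality condition, no MRF admits a reduction valid from every positive initialization.

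## I. INTRODUCTION

Survey propagation [1] is a message-passing heuristic for hard CSPs. It was designed for $k$-SAT and soon extended to graph coloring ($q$-COL) [2] and to general problems [3]. Its updates resemble those of belief propagation [4], and for $k$-SAT it was shown in [5] and [6] to be BP on an auxiliary MRF.

Tu, Mao and Zhao [7] asked whether this holds for arbitrary CSPs. They wrote SP as the passing of random subsets of the alphabet, called tokens, and built an MRF whose edge states are nested pairs of tokens. Over $q$ symbols it uses $3^q-2^q$ states per edge. Their main result [7, Theorem 2] recovers SP from BP on this MRF under two provisos: the constraints satisfy a structural condition, and the messages are "state-decoupled" in every iteration. The journal version [8] identifies a condition, local compatibility, that is necessary and sufficient for this reduction.

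A different MRF avoids both provisos. The auxiliary model of Mézard and Montanari [9, Ch. 19] stores the two messages that cross each edge. Specialized to tokens, it gives SP for every CSP, provided that BP is specially initialized. It has $4^q-3^q$ states per edge.

Each of these works examines one particular model. They leave open whether other local functions on the states of [7] would succeed, whether the states of [9] are all needed, and whether the special initialization can be removed. We answer these questions by considering all models on the factor graph at once. Our notion of reduction (Definition 1) asks for a correspondence between BP and SP messages that is preserved by the updates and matches the summary messages. The BP messages representing a given SP message must form a closed set, but the correspondence need not be linear or one-to-one.

We first remove both provisos of [7, Theorem 2], together with the special initialization. For every CSP we give integer-valued local functions on which the right messages of BP equal those of SP (Theorem 1). Some values are negative, and under a mild non-triviality condition this cannot be avoided (Theorem 2).

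Our main result is that an MRF needs $4^q-3^q$ states on every edge of an explicit family of CSPs (Theorem 3). For $q=2$ the family is 4-XORSAT with variable degrees at least three. Thus the model of [9] is optimal in the worst case, and no choice of non-negative local functions on the states of [7] can work in general. Storing both messages is not always necessary, however: for $q$-COL we construct an MRF with $2q+1$ states (Theorem 4). The minimum numbers of states per edge are as follows.

| | signs allowed | MRF |
|---|---|---|
| worst CSP on $q$ symbols | $2^q-1$ | $4^q-3^q$ |
| $q$-COL, all degrees at least $q$ | $q+1$ | $2q+1$ |

The upper bound $4^q-3^q$ belongs to [9]. The idea of using signed weights on sets of values comes from Kroc, Sabharwal and Selman [10], who used them to count clusters and obtained the SP equations for SAT in this way. The change of basis in Theorem 1 is a holographic transformation in the sense of [11]. We know of no earlier lower bound on the number of states.

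Section II recalls SP in token form, and Section III defines models and reductions. Section IV treats signed models and initialization. Section V determines the number of states of an MRF, and Section VI concludes.

## II. CONSTRAINT-SATISFACTION PROBLEMS AND SP

A CSP has finitely many variables $x_v$, $v\in V$, over an alphabet $\chi$ of size $q\ge2$, and finitely many constraints $c\in C$. Constraint $c$ has a scope $V(c)\subseteq V$ and a non-empty set $\Gamma_c\subseteq\chi^{V(c)}$ of allowed tuples. We write $C(v)$ for the set of constraints involving $v$. The *edges* of the factor graph are the pairs $e=(v,c)$ with $v\in V(c)$. We write $[P]$ for the indicator of a statement $P$, and $\delta_t$ for the point mass at $t$.

We follow the formulation of SP in [7]. A *token* is a non-empty subset of $\chi$, and $T$ is the set of tokens. Let $e=(v,c)$, and let $s=(s_u)_{u\in V(c)\setminus\{v\}}$ be a tuple of tokens. Define
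$$F_e(s):=\{x_v:\ x\in\Gamma_c,\ x_u\in s_u\text{ for all }u\ne v\}.$$
The non-empty values of $F_e$ are the *forceable* tokens of $e$. They form a set $T_e\subseteq T$. Since $F_e$ is monotone, $\chi\in T_e$ holds exactly when $F_e(\chi,\dots,\chi)=\chi$.

An SP *right message* $\rho_e$ is a non-negative function on $T_e$, extended by zero to $T$. One iteration computes left messages $\lambda$ and then new right messages $\rho'$:
$$\lambda_{v,c}(s)=\sum_{(t_b)}\Big[s=\bigcap_{b\in C(v)\setminus\{c\}}t_b\Big]\prod_{b\in C(v)\setminus\{c\}}\rho_{v,b}(t_b),\tag{1}$$
$$\rho'_{v,c}(t)=\sum_{(s_u)}\big[t=F_{v,c}((s_u))\big]\prod_{u\in V(c)\setminus\{v\}}\lambda_{u,c}(s_u).\tag{2}$$
The output of SP at $v$ is the *summary message*
$$\mu_v(y)=\sum_{(t_b)}\Big[y=\bigcap_{b\in C(v)}t_b\Big]\prod_{b\in C(v)}\rho_{v,b}(t_b).\tag{3}$$
All arguments range over $T$, and an intersection of no sets is $\chi$. We omit normalization, so a contradiction appears as the zero message.

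In $q$-COL, each edge $\{u,v\}$ of a graph gives the constraint $x_u\neq x_v$. Here $F_e(\{j\})=\chi\setminus\{j\}$, and $F_e(s)=\chi$ when $|s|\ge2$. There are therefore $q+1$ forceable tokens.

## III. MODELS AND REDUCTIONS

A *model* for the CSP is a Forney graph [12] with the shape of its factor graph. It consists of:

- a finite set $\Sigma_e$ of states for each edge;
- a real *left function* $g_v(y,(\sigma_{v,b})_{b\in C(v)})$ for each variable, where $y\in T$;
- a real *right function* $f_c((\sigma_{u,c})_{u\in V(c)})$ for each constraint.

We call the model an *MRF* if all these functions are non-negative. BP messages on an MRF are non-negative as well.

From right messages $\beta_e:\Sigma_e\to\mathbb R$, BP computes left messages $\alpha$, new right messages $\beta'$, and summaries $\nu$:
$$\alpha_{v,c}(\sigma_{v,c})=\sum_{y}\ \sum_{(\sigma_{v,b})_{b\neq c}} g_v\prod_{b\in C(v)\setminus\{c\}}\beta_{v,b}(\sigma_{v,b}),\tag{4}$$
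$$\beta'_{v,c}(\sigma_{v,c})=\sum_{(\sigma_{u,c})_{u\ne v}} f_c\prod_{u\in V(c)\setminus\{v\}}\alpha_{u,c}(\sigma_{u,c}),\tag{5}$$
$$\nu_v(y)=\sum_{(\sigma_{v,b})} g_v\prod_{b\in C(v)}\beta_{v,b}(\sigma_{v,b}).\tag{6}$$

**Definition 1:** BP on a model *reduces to SP* if, for each edge $e$ and each non-zero SP right message $\rho$, there is a non-empty set $M_e(\rho)$ of non-zero BP right messages such that the following hold, with $M_e(0):=\{0\}$.

- **(R1)** $M_e(\rho)$ is invariant under positive scaling, depends on $\rho$ only up to positive scaling, and becomes a closed set when $0$ is added.
- **(R2)** If $\beta_e\in M_e(\rho_e)$ for all $e$, then $\beta'_e\in M_e(\rho'_e)$ for all $e$.
- **(R3)** If $\beta_e\in M_e(\rho_e)$ for all $e$, then each $\nu_v$ is a positive multiple of $\mu_v$. In particular, the two vanish together.

The reduction is *initialization-free* if every strictly positive vector on $\Sigma_e$ lies in some $M_e(\rho)$, for every $e$.

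In our constructions, $M_e(\rho)$ consists of the positive multiples of one vector, which we call the *encoding* of $\rho$. The lower bounds allow arbitrary sets $M_e(\rho)$. For completeness we include the known upper bound.

**Proposition 1** (the model of [9, Ch. 19], in token form)**:** Every CSP has an MRF with $4^q-3^q$ states per edge on which BP reduces to SP.

*Proof:* The states are the $4^q-3^q$ pairs $(s,t)$ of tokens with $s\cap t\ne\emptyset$. Set
$$g_v=\Big[y=\bigcap_b t_b\Big]\prod_{c\in C(v)}\Big[s_c=\bigcap_{b\ne c}t_b\Big],\qquad f_c=\prod_{v\in V(c)}\big[t_v=F_{v,c}((s_u)_{u\ne v})\big],$$
and encode $\rho$ by $\beta(s,t)=\rho(t)$.

In (4), the tokens $t_b$ determine the tokens $s_b$. Every resulting pair is a state, since $s_b\cap t_b=s\cap t$. Hence $\alpha(s,t)=\lambda(s)$, and in the same way $\nu_v=\mu_v$.

In (5), the tokens $s_u$ determine the tokens $t_u$. If $t=F_{v,c}((s_u))$ meets $s$, then the product of all the left tokens meets $\Gamma_c$, so every $(s_u,t_u)$ is a state. Hence $\beta'(s,t)=\rho'(t)$. ∎

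## IV. THE REDUCTION OF BP TO SP WITH SIGNS

Define two symmetric matrices indexed by $T$:
$$K(s,t):=[s\cap t\ne\emptyset],\qquad J(s,t):=(-1)^{|s\cap t|+1}\,[s\cup t=\chi].$$
They are inverse to each other. Indeed, the sets $t$ with $t\cup s'=\chi$ are the sets $(\chi\setminus s')\cup a$ with $a\subseteq s'$. For such a set, $[s\cap t\neq\emptyset]=1-[s\subseteq s'][a\cap s=\emptyset]$, and an empty $t$ contributes zero. Therefore
$$\sum_tK(s,t)J(t,s')=-\sum_{a\subseteq s'}(-1)^{|a|}+[s\subseteq s']\sum_{a\subseteq s'\setminus s}(-1)^{|a|}=[s=s'].\tag{7}$$

**Theorem 1:** For an arbitrary CSP, take $\Sigma_e:=T_e$ and
$$g_v(y,(t_b)):=\Big[y=\bigcap_{b\in C(v)}t_b\Big],\qquad f_c((t_u)):=\sum_{s\in T^{V(c)}}\Big[\Gamma_c\cap\prod_us_u\ne\emptyset\Big]\prod_{u\in V(c)}J(s_u,t_u).$$
If BP and SP start from the same right messages, they have the same right messages and the same summaries in every iteration.

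Moreover, if $\chi\in T_e$ for all $e$, then every model on which BP reduces to SP has $|\Sigma_e|\ge|T_e|$ for all $e$.

*Proof:* Regard $f_c$ as a function on $T^{V(c)}$, and fix $e=(v,c)$. The indicator in $f_c$ equals $[s_v\cap F_e((s_u)_{u\ne v})\neq\emptyset]$. Summing over $s_v$ and using (7) gives
$$f_c((t_u))=\sum_{(s_u)_{u\ne v}}\big[t_v=F_e((s_u))\big]\prod_{u\ne v}J(s_u,t_u).$$
So $f_c$ vanishes unless $t_v\in T_e$. This holds for each $v$, so nothing is lost by restricting the states to forceable tokens. A second application of (7) gives
$$\sum_{(t_u)_{u\ne v}}f_c((t_u))\prod_{u\neq v}K(s_u,t_u)=\big[t_v=F_e((s_u))\big].\tag{8}$$

Suppose that $\beta=\rho$ on all edges. Then (6) is (3), and (4) gives $\alpha_e(t)=\sum_s\lambda_e(s)K(s,t)$. Substituting this in (5) and using (8) gives (2). The first claim follows by induction.

For the second claim, fix a member of $M_{v,b}(\delta_\chi)$ on each other edge at $v$. The map $\beta_e\mapsto\nu_v$ is then linear. By (R3), it sends $M_e(\delta_t)$ to positive multiples of $\delta_t$ for each $t\in T_e$. Its rank is therefore at least $|T_e|$. ∎

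For $q$-COL, the non-zero values of the right function are
$$f_c(\chi,\chi)=1-q,\qquad f_c(\chi,\chi\setminus\{j\})=f_c(\chi\setminus\{j\},\chi)=1,\qquad f_c(\chi\setminus\{j\},\chi\setminus\{j\})=-1.$$

The reduction in Theorem 1 is initialization-free. We next show that this property forces negative values, however many states are used.

**Theorem 2:** Suppose that every $T_e$ contains $\chi$ and at least one other token. Suppose also that one SP iteration, started from suitable point masses, produces $\delta_t$ with $t\ne\chi$ on some edge. Then no reduction of BP to SP on an MRF is initialization-free.

*Proof:* Suppose that such a reduction exists, and fix $\beta^0_e\in M_e(\delta_\chi)$ for every $e$. For an edge $e$ at a variable $u$, let $N_e(\beta)$ be the summary $\nu_u$ obtained with $\beta$ on $e$ and $\beta^0$ on the other edges at $u$. The map $N_e$ is linear with non-negative coefficients. By (R3), it sends $M_e(\rho)$ to positive multiples of $\rho$.

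Fix $u$. As functions of the messages $\beta_e$ at $u$, let $E:=\nu_u$, and let $D$ be the expression (3) evaluated at the vectors $N_e(\beta_e)$. Both are vectors of multilinear forms, indexed by $y\in T$. By assumption, they are proportional whenever all $\beta_e$ are strictly positive. Hence, as polynomials,
$$D_\chi E_y=E_\chi D_y\qquad(y\in T).$$

We have $D_\chi=\prod_eh_e$, where the $h_e:=N_e(\beta_e)(\chi)$ are non-zero linear forms in disjoint sets of variables. Take $y\in T_e\setminus\{\chi\}$. At a point with $\beta_e\in M_e(\delta_y)$ and $\beta^0$ elsewhere, $h_e=0$ and $D_y>0$. So $h_e$ does not divide $D_y$, and it must divide $E_\chi$. This holds for every $e$ at $u$. Comparing degrees gives $E_\chi=\kappa D_\chi$ for a constant $\kappa$, and therefore $E=\kappa D$ identically.

Now run one BP iteration from representatives of the point masses in the hypothesis, and another from $\beta^0$. Denote the left messages by $\alpha$ and $\alpha^0$. If $\alpha_e(\sigma)>0$, then $E\ne0$ when the message on $e$ is replaced by $\delta_\sigma$. Thus $D\ne0$ there, and so $N_e(\delta_\sigma)\ne0$. The entries of $N_e(\delta_\sigma)$ sum to $\alpha_e^0(\sigma)$, so $\alpha^0_e(\sigma)>0$.

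The support of each left message in the first run therefore lies inside its support in the second. By non-negativity, the same is true of the new right messages, and of their images under $N_e$. On the edge in the hypothesis, these images have supports $\{t\}$ and $\{\chi\}$. This is a contradiction. ∎

The hypotheses hold for $q$-COL on any graph with a vertex of degree at least $q$. They also hold for $k$-SAT, $k\ge 2$, as soon as $k-1$ variables of some clause occur elsewhere with the opposite sign. Some restriction on the initialization, as in [6] and [8], is thus needed on every MRF for these problems.

## V. THE NUMBER OF STATES OF AN MRF

A *pairing constraint* involves four variables and has a permutation $\theta_e$ of $\chi$ attached to each of its edges. It requires that the four symbols $\theta_e(x_v)$ can be split into two pairs of equal symbols. A *pairing CSP* consists of such constraints. For $q=2$, the pairing CSPs are exactly the instances of 4-XORSAT.

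When discussing a single constraint, we rename the symbols on each edge by $\theta_e$ and write $F$ for $F_e$. The function $F$ is then symmetric in its three arguments, and the definition gives
$$F(s_1,s_2,s_3)\subseteq s_1\cup s_2\cup s_3,\qquad s_2\cap s_3\ne\emptyset\ \Rightarrow\ s_1\subseteq F(s_1,s_2,s_3),\tag{9}$$
$$F(s,\{z\},\{z\})=s.\tag{10}$$
By (9), $F$ is the union of its arguments whenever they share a symbol. By (10), every token is forceable.

**Theorem 3:** Consider a pairing CSP in which every variable occurs in at least three constraints. If BP on an MRF reduces to SP, then $|\Sigma_e|\ge4^q-3^q$ for every edge $e$.

Consequently, $4^q-3^q$ is the least number of states per edge that suffices for an MRF reduction for all CSPs on $q$ symbols.

The proof measures how much a state leaves undetermined about the two tokens that cross its edge. Such uncertainty cannot decrease in passing through a variable, and at a constraint the uncertainties of three edges add up on the fourth. Summing over the finite graph will force it to vanish.

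### A. States and tokens

In this subsection, the CSP is arbitrary subject to $\chi\in T_e$ for all $e$. We fix a reduction on an MRF. Let $e=(v,c)$.

- For $t\in T_e$, let $\mathcal R_e(t)$ be the set of non-empty positive combinations of members of $M_e(\delta_t)$.
- For $s\in T$, let $\mathcal L_e(s)$ be the set of non-empty positive combinations of left messages computed from inputs $\beta_{v,b}\in M_{v,b}(\delta_{t_b})$ with $\bigcap_{b\neq c}t_b=s$.

**Lemma 1:**

(a) If $\beta_{v,b}\in\mathcal R_{v,b}(t_b)$ for all $b\in C(v)$, then $\nu_v$ is a positive multiple of $y\mapsto[y=\bigcap_bt_b]$. Also, $\alpha_{v,c}\in\mathcal L_{v,c}(\bigcap_{b\ne c}t_b)$ whenever this intersection is non-empty.

(b) If $\alpha_{u,c}\in\mathcal L_{u,c}(s_u)$ for all $u\in V(c)\setminus\{v\}$, and $t=F_{v,c}((s_u))$ is non-empty, then $\beta'_{v,c}\in\mathcal R_{v,c}(t)$.

(c) For $\alpha\in\mathcal L_e(s)$ and $\beta\in\mathcal R_e(t)$, we have $\sum_\sigma\alpha(\sigma)\beta(\sigma)>0$ if and only if $s\cap t\ne\emptyset$.

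(d) In each of $\mathcal L_e(s)$ and $\mathcal R_e(t)$, the vectors whose entries sum to one form a compact set.

*Proof:* By multilinearity, it suffices to prove (a)–(c) for inputs taken from the sets $M(\delta_t)$. SP maps point masses to point masses or to zero, so (a) follows from (R3) and the definition of $\mathcal L$. Part (b) follows from (R2), because the right messages feeding different variables $u$ lie on different edges and can be prescribed independently. Part (c) is (a) summed over $y$.

By (R1), the normalized members of $M_e(\delta_t)$ form a compact set. The left messages with intersection $s$ computed from such inputs also form a compact set. This set omits zero, by (c) with $t=\chi$. Normalizing and taking convex hulls preserves compactness, which proves (d). ∎

For $\sigma\in\Sigma_e$, define
$$A(\sigma):=\{s:\ \alpha(\sigma)>0\text{ for some }\alpha\in\mathcal L_e(s)\},$$
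$$B(\sigma):=\{t:\ \beta(\sigma)>0\text{ for some }\beta\in\mathcal R_e(t)\}.$$
Let $\bar A(\sigma)$ and $\bar B(\sigma)$ be the unions of the tokens in $A(\sigma)$ and $B(\sigma)$, respectively.

**Lemma 2:** If $s\in A(\sigma)$, then $s\cap t$ is the same for all $t\in B(\sigma)$.

*Proof:* Since $s\in A(\sigma)$, there are inputs $\beta_{v,b}\in M_{v,b}(\delta_{t_b})$, $b\neq c$, with $\bigcap_{b\ne c}t_b=s$, for which some term of (4) at $\sigma$ is positive. Let $y$ be the token in that term. Given $t\in B(\sigma)$, put on $e$ a member of $\mathcal R_e(t)$ that is positive at $\sigma$. Then $\nu_v(y)>0$, so $s\cap t=y$ by Lemma 1(a). ∎

### B. The lower bound for pairing CSPs

Assume the hypotheses of Theorem 3. Then $\mathcal R_e(t)$ and $\mathcal L_e(s)$ are non-empty for all tokens $s$ and $t$.

Let $s\cap t\ne\emptyset$, $\alpha\in\mathcal L_e(s)$ and $\beta\in\mathcal R_e(t)$. Draw $\sigma$ with probability proportional to $\alpha(\sigma)\beta(\sigma)$, and put
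$$\Phi(\alpha,\beta):=\mathbb E\,|\bar A(\sigma)\setminus(s\cup t)|,\qquad\Psi(\alpha,\beta):=\mathbb E\,|\bar B(\sigma)\setminus(s\cup t)|.$$
Define
$$\varphi_e(s,t):=\sup_{\alpha\in\mathcal L_e(s)}\ \min_{\beta\in\mathcal R_e(t)}\Phi(\alpha,\beta),\qquad\psi_e(s,t):=\sup_{\beta\in\mathcal R_e(t)}\ \min_{\alpha\in\mathcal L_e(s)}\Psi(\alpha,\beta).$$
By Lemma 1(c), $\Phi$ and $\Psi$ are continuous. They are scale-invariant, so the minima exist by Lemma 1(d). All these numbers lie in $[0,q]$.

Given incoming messages at a vertex of the Forney graph, its *local distribution* is the distribution on tuples of states proportional to the local function times those messages. At a variable we first sum over $y$. By (4) and (5), the marginal of this distribution on each edge is proportional to the product of the incoming and outgoing messages there.

**Lemma 3:** Let $e$ and $e'$ be distinct edges at a variable. If $s\cap t\ne\emptyset$ and $r$ is a token containing $s\cup(\chi\setminus t)$, then
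$$\psi_e(s,t)\le\varphi_{e'}(t\cap r,\ s).$$

*Proof:* Let $\beta\in\mathcal R_e(t)$ be arbitrary. Put a member of $\mathcal R(r)$ on a third edge at the variable, and members of $\mathcal R(\chi)$ on any remaining edges other than $e'$. These inputs determine a left message $\alpha'\in\mathcal L_{e'}(t\cap r)$.

Choose $\tilde\beta\in\mathcal R_{e'}(s)$ with $\Phi(\alpha',\tilde\beta)\le\varphi_{e'}(t\cap r,s)$, and put it on $e'$. The resulting left message $\alpha$ on $e$ lies in $\mathcal L_e(s)$, because $s\subseteq r$.

Consider a tuple of positive probability in the local distribution, with states $\sigma$ on $e$ and $\sigma'$ on $e'$. Let $a\in\bar B(\sigma)\setminus(s\cup t)$, say $a\in t'\in B(\sigma)$. Since $a\notin t$, we have $a\in r$. Replace $\beta$ by a member of $\mathcal R_e(t')$ that is positive at $\sigma$. The left message on $e'$ then lies in $\mathcal L_{e'}(t'\cap r)$ and is positive at $\sigma'$. Hence $a\in\bar A(\sigma')$, and so
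$$\bar B(\sigma)\setminus(s\cup t)\ \subseteq\ \bar A(\sigma')\setminus\big((t\cap r)\cup s\big).$$
Taking expectations gives $\Psi(\alpha,\beta)\le\Phi(\alpha',\tilde\beta)\le\varphi_{e'}(t\cap r,s)$. As $\beta$ was arbitrary, the lemma follows. ∎

**Lemma 4:** Let $e_1,\dots,e_4$ be the edges of a constraint, in any order. Let $s_1,\dots,s_4$ be tokens with a common symbol, and put $t_i:=\bigcup_{j\ne i}s_j$ and $U:=\bigcup_js_j$.

(a) Let $\alpha_i\in\mathcal L_{e_i}(s_i)$, and let $(\sigma_1,\dots,\sigma_4)$ have positive probability in the local distribution. Then the sets $\bar A(\sigma_i)\setminus U$, $i=1,2,3$, are pairwise disjoint subsets of $\bar B(\sigma_4)\setminus U$.

(b) We have $\ \sum_{i=1}^3\varphi_{e_i}(s_i,t_i)\le\psi_{e_4}(s_4,t_4)$.

*Proof:* By (9) and Lemma 1(b), the outgoing message $\beta_j$ on $e_j$ lies in $\mathcal R_{e_j}(t_j)$. In particular, $t_j\in B(\sigma_j)$.

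(a) Let $a\notin U$ with $a\in s'\in A(\sigma_i)$, and let $j\ne i$. Replace $\alpha_i$ by a member of $\mathcal L_{e_i}(s')$ that is positive at $\sigma_i$. The outgoing message on $e_j$ is still positive at $\sigma_j$. The two tokens $s_k$ with $k\ne i,j$ intersect, so by (9) this message lies in $\mathcal R_{e_j}(t')$ for some $t'\supseteq s'$. Thus $a\in\bar B(\sigma_j)$.

Both $t'$ and $t_j$ belong to $B(\sigma_j)$, and $a\in t'\setminus t_j$. By Lemma 2, no token in $A(\sigma_j)$ contains $a$. This proves the disjointness.

(b) Let $\alpha_1,\alpha_2,\alpha_3$ be arbitrary members of their families. They determine $\beta_4$. Choose $\alpha_4$ with $\Psi(\alpha_4,\beta_4)\le\psi_{e_4}(s_4,t_4)$. Since $s_i\cup t_i=U$ for every $i$, taking expectations in (a) gives
$$\sum_{i=1}^3\ \min_{\beta\in\mathcal R_{e_i}(t_i)}\Phi(\alpha_i,\beta)\ \le\ \sum_{i=1}^3\Phi(\alpha_i,\beta_i)\ \le\ \Psi(\alpha_4,\beta_4)\ \le\ \psi_{e_4}(s_4,t_4).$$
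Now take the suprema over $\alpha_1,\alpha_2,\alpha_3$. ∎

*Proof of Theorem 3:*

*Step 1: $\varphi$ vanishes on nested pairs.* Put
$$X_e:=\sum_{s\subseteq t}\varphi_e(s,t),\qquad Y_e:=\sum_{s\subseteq t}\psi_e(t,s),$$
where the sums run over nested pairs of tokens. These sums do not change when the symbols on $e$ are renamed.

For $s\subseteq t$, apply Lemma 4(b) to $(s_1,s_2,s_3,s_4)=(s,s,s,t)$. Then $t_1=t_2=t_3=t$ and $t_4=s$. Summing over the pairs gives
$$X_{e_1}+X_{e_2}+X_{e_3}\le Y_{e_4}.$$
Summing over all constraints and all four choices of $e_4$ gives $3\sum_eX_e\le\sum_eY_e$.

Lemma 3 with $r=\chi$ gives $Y_e\le X_{e'}$ for distinct edges at a variable. Order the edges at each variable cyclically and let $e'$ be the successor of $e$. Summing gives $\sum_eY_e\le\sum_eX_e$.

The two inequalities force $X_e=0$ for every $e$. Hence $\varphi_e(s,t)=0$ whenever $s\subseteq t$.

*Step 2: $\psi$ vanishes on all pairs.* Let $s\cap t\ne\emptyset$. Lemma 3 with $r=s\cup(\chi\setminus t)$, followed by Step 1, gives
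$$\psi_e(s,t)\le\varphi_{e'}(s\cap t,\ s)=0.$$

*Step 3: every intersecting pair has its own state.* Fix an edge $e_1$, and let $e_2,e_3,e_4$ be the other edges of its constraint. Fix tokens $s,t$ and a symbol $z\in s\cap t$. We find $\sigma\in\Sigma_{e_1}$ with $\bar A(\sigma)=s$ and $\bar B(\sigma)=t$.

Choose $\alpha_1\in\mathcal L_{e_1}(s)$ positive at every state $\sigma$ with $s\in A(\sigma)$. This is possible because $\mathcal L_{e_1}(s)$ is closed under addition. Choose any $\alpha_2\in\mathcal L_{e_2}(t)$ and $\alpha_3\in\mathcal L_{e_3}(\{z\})$. These three messages determine $\beta_4\in\mathcal R_{e_4}(s\cup t)$. By Step 2, there is $\alpha_4\in\mathcal L_{e_4}(\{z\})$ with $\Psi(\alpha_4,\beta_4)=0$.

The messages $\alpha_2,\alpha_3,\alpha_4$ determine $\beta_1$, which lies in $\mathcal R_{e_1}(t)$ by (10). By Step 2 again, there is $\alpha\in\mathcal L_{e_1}(s)$ with $\Psi(\alpha,\beta_1)=0$. By Lemma 1(c), we can pick $\sigma$ with $\alpha(\sigma)\beta_1(\sigma)>0$. Then $s\in A(\sigma)$ and $t\in B(\sigma)$.

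Since $\Psi(\alpha,\beta_1)=0$, we have $\bar B(\sigma)\subseteq s\cup t$. Lemma 2 gives $\bar B(\sigma)\cap s=s\cap t$. Hence $\bar B(\sigma)=t$.

Next, $\alpha_1(\sigma)\beta_1(\sigma)>0$. So $\sigma$ extends to a tuple $(\sigma,\sigma_2,\sigma_3,\sigma_4)$ of positive probability in the local distribution for $\alpha_1,\dots,\alpha_4$. Since $\Psi(\alpha_4,\beta_4)=0$, we have $\bar B(\sigma_4)\subseteq s\cup t$. Lemma 4(a) then gives $\bar A(\sigma)\subseteq s\cup t$.

Finally, let $s'\in A(\sigma)$. Replace $\alpha_1$ by a member of $\mathcal L_{e_1}(s')$ that is positive at $\sigma$. By (10), this shows that $s'\in B(\sigma_2)$. In particular, $s\in B(\sigma_2)$. Since $t\in A(\sigma_2)$, Lemma 2 applied to $\sigma_2$ gives $s'\cap t=s\cap t$. Thus $\bar A(\sigma)\cap t=s\cap t$, and so $\bar A(\sigma)=s$.

The map $\sigma\mapsto(\bar A(\sigma),\bar B(\sigma))$ therefore attains all $4^q-3^q$ intersecting pairs, which proves the lower bound. Proposition 1 supplies the matching upper bound. ∎

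For every $q\ge2$ we have $4^q-3^q>3^q-2^q$. So on these CSPs, no MRF with the nested states of [7] lets BP reduce to SP. Already for $q=2$, five states are available and seven are needed.

### C. Graph coloring

In $q$-COL, the two right messages of a constraint carry $q^2+q+1$ compatible pairs of tokens. A state need not record this pair. The construction below rests on the standard fact that a non-empty set has equally many odd and even subsets.

**Theorem 4:** For $q$-COL on any graph, there is an MRF with $2q+1$ states per edge on which BP reduces to SP. Conversely, in every MRF on which BP reduces to SP, each edge $(v,c)$ with $|C(v)|\ge q$ has at least $2q+1$ states.

*Proof:* The states are $\mathsf N,\mathsf I_1,\dots,\mathsf I_q,\mathsf O_1,\dots,\mathsf O_q$. The right function equals $1$ on the pairs $(\mathsf N,\mathsf N)$, $(\mathsf I_j,\mathsf O_j)$ and $(\mathsf O_j,\mathsf I_j)$, and $0$ elsewhere.

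Given the states at $v$, let $n_j$ be the number equal to $\mathsf I_j$. The left function vanishes unless $y=\{j:n_j=0\}$. For that $y$, it is non-zero in just two cases.

1. If $|y|\ge2$ and every state other than the $\mathsf I_j$ is $\mathsf N$, then $g_v=1$.
2. If $y=\{i\}$, every state other than the $\mathsf I_j$ is $\mathsf O_i$, and $n_j$ is odd for all $j\ne i$, then $g_v=\prod_{j\ne i}2^{1-n_j}$.

Encode $\rho$ by
$$\beta(\mathsf N)=\rho(\chi),\qquad\beta(\mathsf I_j)=\rho(\chi\setminus\{j\}),\qquad\beta(\mathsf O_i)=\rho(\chi)+\tfrac12\sum_{j\ne i}\rho(\chi\setminus\{j\}).\tag{11}$$
We show that BP preserves this encoding exactly and that $\nu_v=\mu_v$. By multilinearity, it suffices to consider point masses.

Take all the edges at $v$ when computing the summary, and all but $e$ when computing $\alpha_e$. Let $w_j$ of these edges carry $\chi\setminus\{j\}$. The intersection of their tokens is $s=\{j:w_j=0\}$.

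In case 1, an edge carrying $\chi$ must have state $\mathsf N$, and an edge carrying $\chi\setminus\{j\}$ must have state $\mathsf I_j$. The resulting tuple has message weight $1$.

In case 2 with color $i$, no edge may carry $\chi\setminus\{i\}$. Edges carrying $\chi$ have state $\mathsf O_i$ and weight $1$. For $j\ne i$, some $k$ of the $w_j$ edges have state $\mathsf I_j$ and the rest have state $\mathsf O_i$, with weight $2^{k-w_j}$. Color $j$ therefore contributes the factor
$$\sum_{k\text{ odd}}\binom{w_j}{k}2^{k-w_j}\,2^{1-k}=[w_j\ge1].$$
If the excluded edge $e$ has state $\mathsf I_j$, then $n_j=k+1$, and the factor is instead
$$\sum_{k\text{ even}}\binom{w_j}{k}2^{k-w_j}\,2^{-k}=[w_j=0]+\tfrac12[w_j\ge1].$$

Adding the two cases gives $\nu_v(y)=[y=s]$ for the summary. For the left message it gives
$$\alpha_e(\mathsf N)=[|s|\ge2],\qquad\alpha_e(\mathsf O_i)=[s=\{i\}],$$
$$\alpha_e(\mathsf I_j)=[|s\setminus\{j\}|\ge2]+\sum_{i\ne j}\Big([s=\{i,j\}]+\tfrac12[s=\{i\}]\Big)=[|s|\ge2]+\tfrac12\sum_{i\ne j}[s=\{i\}].$$
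The right function exchanges $\mathsf I_j$ with $\mathsf O_j$. Its output is therefore the encoding (11) of the SP message given by $\rho'(\chi)=[|s|\ge2]$ and $\rho'(\chi\setminus\{j\})=[s=\{j\}]$. This proves the first claim.

For the converse, let $e=(v,c)$ with $|C(v)|\ge q$, and let $e'$ be the other edge of $c$. For each of the $q+1$ tokens $t\in T_e$, Lemma 1(c) gives a state $\sigma_t$ with $\chi\in A(\sigma_t)$ and $t\in B(\sigma_t)$. By Lemma 2, $B(\sigma_t)=\{t\}$, so these states are distinct.

Now take $\alpha'\in\mathcal L_{e'}(\chi)$, and let $\beta\in\mathcal R_e(\chi)$ be the right message that it produces. For each color $i$, the set $\mathcal L_e(\{i\})$ is non-empty, because $v$ has at least $q-1$ other edges. By Lemma 1(c), there is a state $\tau_i$ with $\{i\}\in A(\tau_i)$ and $\beta(\tau_i)>0$. Choose $\tau'\in\Sigma_{e'}$ with $f_c(\tau_i,\tau')\alpha'(\tau')>0$.

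Since $\chi\in A(\tau')$, Lemma 2 shows that $B(\tau')$ has at most one element. By Lemma 1(b), $F_{e'}(s)\in B(\tau')$ for every $s\in A(\tau_i)$. Hence $F_{e'}(s)=\chi\setminus\{i\}$ for every such $s$, which means that $A(\tau_i)=\{\{i\}\}$. The $q$ states $\tau_i$ are therefore distinct from one another and from the states $\sigma_t$. ∎

For 3-COL, the problem for which state decoupling is needed in [7] and [8], Theorem 4 gives an MRF with seven states on which no operation on the messages is required after initialization.

## VI. CONCLUSION

Whether SP is BP depends on whether signs are allowed. With signs, it is BP for every CSP and from every initialization, using one state per forceable token. On an MRF it is still BP for every CSP, but the worst-case number of states rises from $2^q-1$ to exactly $4^q-3^q$. Under the hypotheses of Theorem 2, the initialization must also be restricted.

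These results concern unweighted SP, and models on the factor graph of the problem. Coloring shows that a particular CSP can need far fewer states than there are pairs of messages. Finding the minimum for an arbitrary given CSP remains open.

## REFERENCES

[1] M. Mézard, G. Parisi, and R. Zecchina, "Analytic and algorithmic solution of random satisfiability problems," *Science*, vol. 297, 2002.

[2] A. Braunstein, R. Mulet, A. Pagnani, M. Weigt, and R. Zecchina, "Polynomial iterative algorithms for coloring and analyzing random graphs," *Phys. Rev. E*, vol. 68, 036702, 2003.

[3] A. Braunstein, M. Mézard, M. Weigt, and R. Zecchina, "Constraint satisfaction by survey propagation," arXiv:cond-mat/0212451.

[4] F. R. Kschischang, B. J. Frey, and H.-A. Loeliger, "Factor graphs and the sum-product algorithm," *IEEE Trans. Inform. Theory*, vol. 47, no. 2, pp. 498–519, 2001.

[5] A. Braunstein and R. Zecchina, "Survey propagation as local equilibrium equations," *J. Stat. Mech.*, 2004. arXiv:cond-mat/0312483.

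[6] E. Maneva, E. Mossel, and M. J. Wainwright, "A new look at survey propagation and its generalizations," *J. ACM*, vol. 54, no. 4, 2007.

[7] R. Tu, Y. Mao, and J. Zhao, "Is SP BP?," conference version of [8].

[8] R. Tu, Y. Mao, and J. Zhao, "Is SP BP?," *IEEE Trans. Inform. Theory*, vol. 56, no. 6, 2010. arXiv:0801.4571.

[9] M. Mézard and A. Montanari, *Information, Physics, and Computation*. Oxford University Press, 2009.

[10] L. Kroc, A. Sabharwal, and B. Selman, "Counting solution clusters in graph coloring problems using belief propagation," in *Advances in Neural Information Processing Systems*, 2008, pp. 873–880.

[11] A. Al-Bashabsheh and Y. Mao, "Normal factor graphs and holographic transformations," *IEEE Trans. Inform. Theory*, vol. 57, no. 2, 2011.

[12] G. D. Forney, Jr., "Codes on graphs: normal realizations," *IEEE Trans. Inform. Theory*, vol. 47, no. 2, pp. 520–548, 2001.
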